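# Sharp Phase Bounds for Sectorial $N$-Port Networks under General Connections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A phase sector of opening at most $\pi$ that contains several multiport networks is known to contain every connection of them. This paper finds, at a fixed frequency, the best upper and lower bounds on each individual phase of the connected network. The bounds hold for any number of sectorial subnetworks whose prescribed phases lie in a common interval shorter than $\pi$. They are given by a minimum-cut formula, are optimal for every fixed connection, and can be computed in polynomial time. They rest on an inertia inequality that needs no sectoriality and contains the known preservation theorem as the case of the empty cut. For two subnetworks satisfying the same phase assumption, we also determine the closure of the set of all attainable phase lists, by two rounds of interlacing. For three subnetworks the ordering of the phases no longer decides membership in this closure, and for arbitrarily many subnetworks membership is NP-hard.

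**Index Terms.** $N$-port network, matrix phase, confluence, minimum cut, interlacing.

## I. Introduction

Large electrical and mechanical networks are usually assembled from smaller ones that interact only through their ports. A linear time-invariant subnetwork is then represented by its impedance matrix, or Z-matrix, and the wiring by linear constraints on the port currents and voltages [1]. Anderson, Duffin, and Trapp [2] described such constraints by a subspace called a *confluence*. Series, parallel, hybrid, and cascade connections are all special cases.

An analysis of such an assembly scales well if it needs only a short summary of each part. Passivity is the classical summary. A finer one is the list of phases of the Z-matrix [3]: a sectorial $n$-port has $n$ phases at each frequency, just as it has $n$ singular values. Chen, Chen, Chen, and Qiu [4, Theorem 6.2] proved that if two semi-sectorial networks have their phases in $[\alpha,\beta]$, with $\beta-\alpha\le\pi$, then so does their connection through any confluence, whenever its Z-matrix exists.

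That theorem involves only the extreme phases and treats all connections alike. The strongest results we know on the intermediate phases are the interlacing inequalities for compressions and Schur complements [3], [5], [6]. Applied to a connection, they use only the numbers of internal and external ports. Even for the series connection, Wang, Chen, Khong, and Qiu [3, Section 7] asked for a finer description of the phases of a sum. Recent compositional estimates by Ponomarev [7] use gain information as well, and bound the enclosing sector. Optimal bounds that depend on the wiring are known for the inertia of a signed graph Laplacian, through the work of Bronski and DeVille [8].

Here we fix a confluence and the phases of the subnetworks, and ask which phases the connected network can have. All statements concern one frequency.

1. For arbitrary subnetworks whose connection has a Z-matrix, a minimum cut bounds the number of positive eigenvalues of each rotated imaginary part of that matrix. For nonsingular subnetworks, suitable congruences attain the bound (Theorem 4.1). The empty cut gives the theorem of [4].
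2. For sectorial subnetworks with phases in a common interval shorter than $\pi$, we find the supremum and the infimum of every phase. All the suprema are approached simultaneously, and so are all the infima (Theorem 4.2).
3. For two such subnetworks and any confluence, we determine the closure of the whole set of attainable phase lists (Theorem 5.1). Up to closure, this includes an answer to the question in [3].
4. For three subnetworks, this closure is not determined by the ordering of the phases. For arbitrarily many, membership in it is NP-hard (Proposition 6.1 and Theorem 6.1).

The cut inequality is elementary, and most of the work goes into the converse statements. For these we use Tutte's linking theorem [9], [10], Rado's theorem for generic vectors in subspaces [11], [12], and Edmonds' greedy method [13]. For two subnetworks we also use the classification of triples of subspaces [14] and the Fan–Pall theorem [15].

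Sections II and III set up phases and confluences. Section IV treats any number of subnetworks, and Section V treats two. Section VI shows what changes beyond two. Examples and conclusions follow in Sections VII and VIII, and the appendices contain the proofs.

We write $[m]=\{1,\dots,m\}$, $u(X)=\sum_{k\in X}u_k$, and $\mathrm{Id}$ for an identity matrix. A *list* is a finite nonincreasing real sequence, and $x\cup y$ merges two lists with multiplicities.

## II. Preliminaries: Phases and Inertia of a Complex Matrix

A matrix $C\in\mathbb C^{n\times n}$ is *sectorial* if $x^*Cx\ne0$ for all $x\neq0$. It can then be written as
$$C=T^*\operatorname{diag}(e^{j\phi_1},\dots,e^{j\phi_n})\,T,$$
where $T$ is nonsingular, $\phi_1\ge\dots\ge\phi_n$, and $\phi_1-\phi_n<\pi$. The list $\phi(C)$ of these *phases* is unique up to a common multiple of $2\pi$ [3]. It is invariant under congruence, and inversion negates its entries.

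Suppose the phases lie in $(-\pi/2,\pi/2)$, which a rotation of $C$ always achieves. Then $C=R+jL$ with $R>0$ and $L$ Hermitian, and the numbers $\tan\phi_i$ are the eigenvalues of $R^{-1}L$. In particular, the phases depend continuously on $C$.

A list $y$ of length $q$ *interlaces* a list $x$ of length $p\ge q$ if
$$x_i\ge y_i\ge x_{i+p-q},\qquad i=1,\dots,q.$$

For any square matrix $C$ and any real $\theta$, define
$$\nu_\theta(C)=\text{the number of positive eigenvalues of }\ \frac{e^{-j\theta}C-e^{j\theta}C^*}{2j}.$$
This index is also invariant under congruence. If $C$ is sectorial with phases in $[\alpha,\beta]$ and $\beta-\alpha<\pi$, then
$$\nu_\theta(C)=\#\{i:\phi_i(C)>\theta\},\qquad\theta\in[\alpha,\beta].\tag{1}$$

For $0\le\beta-\alpha\le\pi$, the class $\mathcal Z[\alpha,\beta]$ of [4] consists of the matrices for which every value $x^*Cx$ lies in the cone $\{re^{j\phi}:r\ge0,\ \alpha\le\phi\le\beta\}$. Writing this cone as an intersection of half-planes gives
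$$C\in\mathcal Z[\alpha,\beta]\iff\nu_\theta(C)=0\ \text{ for all }\theta\in[\beta,\alpha+\pi].\tag{2}$$

## III. $N$-Port Networks and Confluences

### A. Matrix Representation

Consider $m$ subnetworks. The $k$th has $n_k$ ports, and its currents and voltages obey $V^k=Z^kI^k$. Put $N=\sum_kn_k$ and $Z=\operatorname{diag}(Z^1,\dots,Z^m)$, and stack the currents and voltages into $I$ and $V$. The connected network has $n$ external ports, with variables $I^c$ and $V^c$. We use the definition of [2], allowing any number of subnetworks of any sizes.

**Definition 3.1.** A subspace $\mathbf G\subseteq\mathbb R^{n_1}\times\dots\times\mathbb R^{n_m}\times\mathbb R^n$ is a *confluence* if

(i) $(0,I^c)\in\mathbf G$ implies $I^c=0$;

(ii) every $I^c\in\mathbb R^n$ occurs in some $(I,I^c)\in\mathbf G$.

The currents $(I,I^c)$ range over the complexification of $\mathbf G$. The voltages are those for which the power balance
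$$I^*V=I^{c*}V^c\tag{3}$$
holds for all such currents.

By (i) and (ii), $\mathbf G$ has a basis matrix $\left[\begin{smallmatrix}F&K\\ \mathrm{Id}&0\end{smallmatrix}\right]$ in which $[F\ \ K]$ has full column rank. The network equations become
$$I=FI^c+Ky,\qquad K^\top ZI=0,\qquad V^c=F^\top ZI.$$
The matrix $Z^c=\mathbf G(Z)$ *exists* if these equations are solvable for every $I^c$ and determine $V^c=Z^cI^c$.

We call $(\mathbf G,Z)$ *regular* if $K^\top ZK$ is nonsingular or $K$ has no columns. In that case $Z^c$ exists and
$$Z^c=F^\top ZF-F^\top ZK\,(K^\top ZK)^{-1}K^\top ZF.\tag{4}$$

### B. Cut Ranks

For $X\subseteq[m]$, let $P_X$ be the projection of $\mathbf G$ onto the ports of the subnetworks in $X$. Let $Q_X\subseteq P_X$ consist of the vectors that lie in $\mathbf G$ when padded with zeros at all other ports, including the external ones.

**Definition 3.2.** The *cut rank* of $X$ is $\lambda(X)=\dim P_X-\dim Q_X$.

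The vectors of $Q_X$ are currents that circulate inside $X$. Thus $\lambda(X)$ counts the independent currents through which $X$ interacts with everything else. This is the connectivity function of matroid theory; see [16] for its role in multiport decomposition. We have
$$\lambda(\emptyset)=0,\qquad\lambda(\{k\})\le n_k,\qquad\lambda([m])=n.$$

## IV. Connections of Networks

The first result assumes nothing about the phases.

**Theorem 4.1.** Let $\mathbf G$ be a confluence and let $\theta\in\mathbb R$.

1) For all complex matrices $Z^1,\dots,Z^m$ for which $Z^c$ exists,
$$\nu_\theta(Z^c)\le\min_{X\subseteq[m]}\Big\{\lambda(X)+\sum_{k\notin X}\nu_\theta(Z^k)\Big\}.\tag{5}$$

2) For any nonsingular $Z^1,\dots,Z^m$ there are nonsingular $T_k$ such that the connection of the matrices $T_k^*Z^kT_k$ through $\mathbf G$ is regular and gives equality in (5).

Appendix B contains the proof. Taking $X=\emptyset$ and using (2) recovers [4, Theorem 6.2], including singular matrices and sectors of opening exactly $\pi$.

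**Remark 4.1.** The index $\nu_{\pi/2}(C)$ is the number of negative eigenvalues of $C+C^*$. It counts the independent directions in which a network delivers power. Theorem 4.1 therefore gives the largest number of active directions that nonsingular subnetworks, known up to congruence, can produce at the external ports. ∎

We next turn to the individual phases.

**Assumption A.** For each $k$, a list $\phi^k$ of length $n_k$ is prescribed. All entries lie in one interval $[\alpha,\beta]$ with $\beta-\alpha<\pi$.

Let the $Z^k$ be sectorial with these phases. Then $Z$ is sectorial, so $(\mathbf G,Z)$ is regular. By (3) and (i), $Z^c$ is sectorial with phases in $[\alpha,\beta]$. Define
$$\mathcal P(\mathbf G)=\{\phi(Z^c): Z^k\text{ is sectorial and }\phi(Z^k)=\phi^k\text{ for all }k\},$$
and let $\overline{\mathcal P}(\mathbf G)$ be its closure. The set itself need not be closed: a resistor in series with an inductor gives the open interval $(0,\pi/2)$.

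For $X\subseteq[m]$, pool the phases of the subnetworks *outside* $X$. Let $\gamma^\downarrow_l(X)$ be the $l$th largest of them and $\gamma^\uparrow_l(X)$ the $l$th smallest. For $i=1,\dots,n$, set
$$\overline\psi_i=\min_{X:\ \lambda(X)<i}\gamma^\downarrow_{i-\lambda(X)}(X),\qquad
\underline\psi_{\,n+1-i}=\max_{X:\ \lambda(X)<i}\gamma^\uparrow_{i-\lambda(X)}(X).\tag{6}$$
Inequality (10) in Appendix A shows that these subscripts are in range.

**Theorem 4.2.** Under Assumption A, for every confluence $\mathbf G$, each list $\phi(Z^c)\in\mathcal P(\mathbf G)$ satisfies
$$\underline\psi_i\le\phi_i(Z^c)\le\overline\psi_i,\qquad i=1,\dots,n.\tag{7}$$
Both $\overline\psi$ and $\underline\psi$ belong to $\overline{\mathcal P}(\mathbf G)$, and each can be approached with complex symmetric, that is, reciprocal, matrices $Z^k$. Moreover, $\phi_i(Z^c)$ takes every value strictly between $\underline\psi_i$ and $\overline\psi_i$.

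Appendix C contains the proof. For no connection, therefore, can the bounds (7) be tightened using the subnetwork phases alone.

**Remark 4.2.** Let $\gamma=\phi^1\cup\dots\cup\phi^m$. The interlacing results of [3], [5], [6], applied to (4), give
$$\gamma_{i+N-n}\le\phi_i(Z^c)\le\gamma_i.\tag{8}$$
This is the single term $X=\emptyset$ in (6). ∎

**Remark 4.3.** The $2^m$ cuts need not be enumerated. Call $u\in\mathbb Z_{\ge0}^m$ *admissible* if $u(X)\le\lambda(X)$ for all $X\subseteq[m]$. Start from $u=0$ and scan the $N$ phases from largest to smallest. Keep a phase of subnetwork $k$, and increase $u_k$ by one, exactly when this leaves $u$ admissible. Appendix C shows that the kept phases form $\overline\psi$. The opposite scan gives $\underline\psi$.

Each test minimizes the submodular function $\lambda(X)-u(X)$. When $\mathbf G$ is given by a rational basis, the procedure therefore runs in polynomial time [17]. ∎

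## V. Connections of Two Networks

Theorem 4.2 gives the range of each phase and the two extreme lists, but not every list between them need occur. For two subnetworks, the setting of [4], the joint behavior can be determined as well. Label the subnetworks $a$ and $b$, and write $\lambda_a=\lambda(\{a\})$ and $\lambda_b=\lambda(\{b\})$.

**Theorem 5.1.** Let $\mathbf G$ be any confluence of two subnetworks, and let Assumption A hold. A list $z$ of length $n$ belongs to $\overline{\mathcal P}(\mathbf G)$ if and only if there are lists $x$ and $y$, of lengths $\lambda_a$ and $\lambda_b$, such that
$$x\text{ interlaces }\phi^a,\qquad y\text{ interlaces }\phi^b,\qquad z\text{ interlaces }x\cup y.\tag{9}$$

Appendix D contains the proof. The connection enters only through the three integers $\lambda_a$, $\lambda_b$, and $n$.

In a series, parallel, hybrid, or cascade connection, the current vector of either subnetwork can be arbitrary and is determined by the remaining currents. Hence $\lambda_a=n_a$ and $\lambda_b=n_b$, and (9) simplifies.

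**Corollary 5.1.** Under Assumption A, for each of these four connections, $\overline{\mathcal P}(\mathbf G)$ consists exactly of the lists of length $n$ that interlace $\gamma=\phi^a\cup\phi^b$. In particular, for $n\times n$ sectorial matrices with these phases, the closure of the set of lists $\phi(Z^a+Z^b)$ consists of the lists $z$ with $\gamma_i\ge z_i\ge\gamma_{i+n}$ for all $i$.

## VI. Extensions: Three or More Subnetworks

Whether (9) can be satisfied depends only on how the entries of $z$, $\phi^a$, and $\phi^b$ are ordered. This property is lost once a third subnetwork is present.

**Proposition 6.1.** Take three two-ports with phases $(\pi/4,-\pi/4)$, $(\pi/4,0)$, and $(0,-\pi/4)$. Join their first ports in series to form one external port, and let their second ports be three further external ports. Among the lists satisfying
$$\pi/4>z_1>z_2>0>z_3>z_4>-\pi/4,$$
some belong to $\mathcal P(\mathbf G)$ and some lie outside $\overline{\mathcal P}(\mathbf G)$.

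With more subnetworks there are two further obstacles.

**Theorem 6.1.** Let every subnetwork be a one-port of phase $0$ or $\pi/2$.

1) For $m=4$, there are confluences with the same cut ranks and the same prescribed phases but different sets $\overline{\mathcal P}(\mathbf G)$.

2) Given the prescribed phases, a rational basis of $\mathbf G$, and positive rational numbers $\tan z_1,\dots,\tan z_n$, it is NP-hard to decide whether $z\in\overline{\mathcal P}(\mathbf G)$. The same holds for $\mathcal P(\mathbf G)$.

Both results are proved in Appendix E.

## VII. Illustrative Examples

Consider a T-network whose two side arms $z_1,z_2$ have phases $10^\circ$ and $-20^\circ$. Its shunt arm $w$ consists of four one-ports in series, with phases $80^\circ$, $60^\circ$, $-50^\circ$, and $-70^\circ$. Then
$$Z^c=\begin{bmatrix}z_1+w&w\\w&z_2+w\end{bmatrix}.$$
The cut rank of a set of elements is the number of arms it meets, capped at two. The descending scan keeps $80^\circ$, rejects $60^\circ$, and keeps $10^\circ$. The ascending scan keeps $-70^\circ$ and $-20^\circ$.

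| Bound | $\phi_1(Z^c)$ | $\phi_2(Z^c)$ |
|---|---|---|
| Sector preservation [4] | $[-70^\circ,80^\circ]$ | $[-70^\circ,80^\circ]$ |
| Interlacing (8) | $[-50^\circ,80^\circ]$ | $[-70^\circ,60^\circ]$ |
| Theorem 4.2 (optimal) | $[-20^\circ,80^\circ]$ | $[-70^\circ,10^\circ]$ |

To see what Theorem 5.1 adds, take two two-ports with phases $(60^\circ,0^\circ)$ and $(40^\circ,20^\circ)$. Leave one port of each open and make the other external. Then $\overline\psi=(60^\circ,40^\circ)$ and $\underline\psi=(20^\circ,0^\circ)$. The list $(50^\circ,10^\circ)$ satisfies (7). It is excluded by (9), which requires one phase in $[20^\circ,40^\circ]$.

## VIII. Conclusion

For sectorial subnetworks with phases in a common interval shorter than $\pi$, the cut ranks of a connection give the optimal bounds on every phase of the connected network. For two subnetworks they also give the closure of the set of attainable phase lists. For arbitrarily many, the individual bounds remain computable in polynomial time, while the joint problem is NP-hard. Optimality has been proved at one frequency at a time. Whether one family of real-rational subnetworks can approach the bounds across a whole frequency band is not addressed here.

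## Appendix A

This appendix shows that, in a limit, a connection can route any admissible selection of $n$ internal ports to the external ports.

Two subspaces of $\mathbb R^{n_1}\times\dots\times\mathbb R^{n_m}\times\mathbb R^n$ are *equivalent* if a real nonsingular matrix $\operatorname{diag}(T_1,\dots,T_m,T_0)$ maps one onto the other. Equivalent confluences have the same cut ranks.

We write $\mathbf G\rightsquigarrow\mathbf G_0$, and say that $\mathbf G$ *degenerates* to $\mathbf G_0$, if $\mathbf G_0$ is a limit of subspaces equivalent to $\mathbf G$. Here convergence means that suitable bases converge to a basis. The relation respects direct sums. It is transitive, because the closure of an orbit is invariant under the group.

**Lemma 1.** Let $\mathbf G\rightsquigarrow\mathbf G_0$ be confluences, and let $(\mathbf G_0,Z)$ be regular. There is a sequence of real nonsingular matrices $T=\operatorname{diag}(T_1,\dots,T_m)$ such that $(\mathbf G,T^\top ZT)$ is regular and matrices congruent to $\mathbf G(T^\top ZT)$ converge to $\mathbf G_0(Z)$. In particular, under Assumption A,
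$$\overline{\mathcal P}(\mathbf G_0)\subseteq\overline{\mathcal P}(\mathbf G).$$

*Proof.* If $\mathbf G'=\operatorname{diag}(T,T_0)\mathbf G$, we may take $F'=TFT_0^{-1}$ and $K'=TK$. Thus $(\mathbf G',Z)$ is regular exactly when $(\mathbf G,T^\top ZT)$ is, and then (4) gives
$$\mathbf G'(Z)=T_0^{-\top}\,\mathbf G(T^\top ZT)\,T_0^{-1}.$$

Now let $\mathbf G'\to\mathbf G_0$, and choose bases converging to $\left[\begin{smallmatrix}F_0&K_0\\ \mathrm{Id}&0\end{smallmatrix}\right]$. Their bottom block rows $[A\ \ B]$ tend to $[\mathrm{Id}\ \ 0]$. Right multiplication by $\left[\begin{smallmatrix}A^{-1}&-A^{-1}B\\0&\mathrm{Id}\end{smallmatrix}\right]$ yields representations with $F'\to F_0$ and $K'\to K_0$. Regularity is an open condition and (4) is continuous, which proves the claim. ∎

Let $E=E_0\cup E_1\cup\dots\cup E_m$ be the set of all coordinates, where $E_0$ holds the external ports and $E_k$ those of subnetwork $k$. Write $E_A=\bigcup_{k\in A}E_k$.

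For $Y\subseteq E$, let $r(Y)$ be the dimension of the projection of $\mathbf G$ onto $Y$. This is the rank of the corresponding coordinate functionals on $\mathbf G$, so $r$ is submodular. By rank–nullity,
$$\lambda(X)=r(E_X)+r(E\setminus E_X)-\dim\mathbf G.$$
Hence $\lambda$ is submodular too. Since $\lambda(\emptyset)=0$, it follows that
$$n=\lambda([m])\le\lambda(X)+\sum_{k\notin X}n_k.\tag{10}$$

For $v\in\mathbb Z^m_{\ge0}$, put
$$\kappa(v)=\min_{X\subseteq[m]}\{\lambda(X)+v([m]\setminus X)\}.$$
The next lemma is a standard fact about polymatroids [13], and we include its short proof.

**Lemma 2.** If $u$ is maximal among the admissible vectors with $u\le v$, then $u([m])=\kappa(v)$. Every admissible vector lies below an admissible vector whose entries sum to $n$.

*Proof.* Clearly $u([m])\le\kappa(v)$. Call $X$ tight if $u(X)=\lambda(X)$. If $X$ and $Y$ are tight, then so is their union, because
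$$\lambda(X\cup Y)\le\lambda(X)+\lambda(Y)-\lambda(X\cap Y)\le u(X\cup Y).$$
By maximality, every $k$ with $u_k<v_k$ lies in a tight set. The union $X$ of all tight sets therefore satisfies $u([m])=\lambda(X)+v([m]\setminus X)\ge\kappa(v)$.

For the second claim, take $v=(n_1,\dots,n_m)$. This vector dominates every admissible vector, and $\kappa(v)=n$ by (10). ∎

We need two classical theorems.

*Rado's theorem* ([11], [12]; see [10, Section 11.2]). For subspaces $W_1,\dots,W_p$ of a real vector space, the largest rank of a family $w_i\in W_i$ is
$$\min_{J\subseteq[p]}\Big\{\dim\sum_{i\in J}W_i+p-|J|\Big\}.$$

For a subspace $H\subseteq\mathbb R^E$, define $r_H$ as above and put $c_H(Y)=r_H(Y)+r_H(E\setminus Y)-\dim H$. To *delete* a coordinate is to drop it from all vectors of $H$. To *contract* it is to keep only the vectors that vanish there, and then drop it. These are the usual operations on the matroid of coordinate functionals.

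*Tutte's linking theorem* ([9]; see [10, Section 8.5]). Let $S,S'\subseteq E$ be disjoint. Each coordinate outside $S\cup S'$ can be deleted or contracted so that the resulting subspace $H'$ satisfies
$$c_{H'}(S)=\min\{c_H(Y):S\subseteq Y\subseteq E\setminus S'\}.$$

Three kinds of direct summand of a confluence will appear. A *through port* is an internal port whose current equals that of one external port. An *open port* carries no current. A *shorted port* carries an unconstrained current, and so has zero voltage.

**Lemma 3.** Let $u$ be admissible with $u([m])=n$. Then $\mathbf G\rightsquigarrow\mathbf G_0$ for a confluence $\mathbf G_0$ in which the first $u_k$ ports of each subnetwork $k$ are through ports and all other internal ports are open or shorted.

*Proof.* *Step 1: generic coordinates.* Let $W_k$ be the span of the coordinate functionals of $E_k$ on $\mathbf G$, for $k=0,\dots,m$. Applying an arbitrary square matrix $T_k$ replaces these functionals by an arbitrary family in $W_k$.

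For each $Y\subseteq E$, the rank of the new functionals indexed by $Y$ is largest on a nonempty Zariski-open set of $(T_0,\dots,T_m)$. One choice of nonsingular matrices therefore works for all $Y$. Replace $\mathbf G$ by the resulting equivalent confluence. By Rado's theorem, each $Y$ has a set $A$ of indices of blocks meeting $Y$ such that
$$r(Y)\ge r(E_A)+|Y\setminus E_A|.\tag{11}$$

*Step 2: all cuts are large.* Let $S$ consist of the first $u_k$ coordinates of each $E_k$, $k\ge1$, so that $|S|=n$. Let $S\subseteq Y\subseteq E\setminus E_0$.

Choose $A$ for $Y$ and $B$ for $E\setminus Y$ as in (11). Then $0\notin A$. We may assume $0\in B$, since adding this index cannot increase the right side of (11).

Let $D$ be the set of indices in neither $A$ nor $B$, and let $X=A\cup D\subseteq[m]$. Every index outside $X$ lies in $B\setminus A$. Therefore
$$r(E_X)\le r(E_A)+|E_D|,\qquad r(E\setminus E_X)\le r(E_B),$$
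and
$$|Y\setminus E_A|+|(E\setminus Y)\setminus E_B|\ge|E_D|+u([m]\setminus X).$$
Adding the two instances of (11) now gives
$$c_{\mathbf G}(Y)\ge\lambda(X)+u([m]\setminus X)\ge u([m])=n.$$

*Step 3: linking.* By Tutte's theorem, deletions and contractions turn $\mathbf G$ into a subspace $H'\subseteq\mathbb R^S\times\mathbb R^{E_0}$ with
$$r_{H'}(S)+r_{H'}(E_0)-\dim H'\ge n.$$
Both ranks are at most $\min\{n,\dim H'\}$. Hence both ranks and $\dim H'$ equal $n$, and $H'$ is the graph of an invertible map. A change of external coordinates makes this map the identity.

*Step 4: passing to the limit.* Let $p$ be a coordinate of a subspace $H$. Denote its deletion by $H\setminus p$ and its contraction by $H/p$.

If $H$ contains the $p$th unit vector, then $H=(H\setminus p)\oplus\mathbb R$. Otherwise dropping $p$ is injective on $H$, and scaling that coordinate by $t\to0$ gives the limit $(H\setminus p)\oplus0$.

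If coordinate $p$ vanishes on $H$, then $H=(H/p)\oplus0$. Otherwise $H$ is spanned by $(H/p)\oplus0$ and one vector with $p$th entry $1$. Scaling that coordinate by $t\to\infty$ then gives the limit $(H/p)\oplus\mathbb R$.

Each operation of Step 3 is thus realized by a degeneration that splits off an open or a shorted port. Transitivity completes the proof. ∎

## Appendix B

*Proof of Theorem 4.1.* 1) Since the network equations are always solvable, we can choose a solution $I$ that depends linearly on $I^c$. Fix $X\subseteq[m]$.

Let $U$ be a subspace of dimension $\nu_\theta(Z^c)$ on which $\operatorname{Im}(e^{-j\theta}x^*Z^cx)$ is positive definite. For $k\notin X$, let $U_k$ be a subspace of codimension $\nu_\theta(Z^k)$ on which $\operatorname{Im}(e^{-j\theta}x^*Z^kx)\le0$. Consider the requirements
$$(I^k)_{k\in X}\in Q_X\otimes\mathbb C,\qquad I^k\in U_k\quad(k\notin X).$$
They impose at most $\lambda(X)+\sum_{k\notin X}\nu_\theta(Z^k)$ linear conditions on $I^c$. If $\dim U$ exceeded this number, some nonzero $I^c\in U$ would satisfy them.

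By the first requirement, $(I^k)_{k\in X}$ padded with zeros is itself an allowed current. So (3) gives $\sum_{k\in X}I^{k*}V^k=0$. Applying (3) to the full current then yields
$$0<\operatorname{Im}(e^{-j\theta}I^{c*}Z^cI^c)=\sum_{k\notin X}\operatorname{Im}(e^{-j\theta}I^{k*}Z^kI^k)\le0,$$
a contradiction.

2) We first show that a nonsingular $C$ with $\nu_\theta(C)\ge p$ is congruent to an upper triangular matrix whose leading $p\times p$ block has $\nu_\theta=p$.

Take a $p$-dimensional subspace $U$ on which $\operatorname{Im}(e^{-j\theta}x^*Cx)$ is positive definite. Choose $x_1$ with $x_1^*Cx_1\ne0$, taking it in $U$ if $p>0$. The hyperplane $H=\{y:y^*Cx_1=0\}$ is a complement of the line through $x_1$. In a basis formed by $x_1$ and a basis of $H$, the first column of the form vanishes below the diagonal. Its restriction to $H$ is therefore nonsingular. Repeating the argument with $H$ and $U\cap H$ gives a triangularizing basis whose first $p$ vectors span $U$.

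Now put $v_k=\nu_\theta(Z^k)$. By Lemma 2 there are admissible vectors $u'\le u$ with
$$u'\le v,\qquad u'([m])=\kappa(v),\qquad u([m])=n.$$
Bring each $Z^k$ to the triangular form above with $p=u'_k$, and take $\mathbf G_0$ from Lemma 3 for $u$.

All principal submatrices of a nonsingular triangular matrix are nonsingular, so $(\mathbf G_0,Z)$ is regular. The through ports come first, so triangularity also makes the correction term in (4) vanish. Hence $\mathbf G_0(Z)$ is the direct sum of the leading $u_k\times u_k$ blocks, and $\nu_\theta(\mathbf G_0(Z))\ge\kappa(v)$.

Positive eigenvalues persist under small perturbations. Lemma 1 therefore gives congruent subnetworks whose connection through $\mathbf G$ is regular and has $\nu_\theta(Z^c)\ge\kappa(v)$. Part 1) turns this into equality. ∎

## Appendix C

*Proof of Theorem 4.2.* Let $v_k(\theta)$ be the number of entries of $\phi^k$ that exceed $\theta$. Run the descending scan of Remark 4.3, breaking ties arbitrarily.

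Once an increase of $u_k$ has been rejected, it stays inadmissible, because $u$ only grows. After all phases above $\theta$ have been scanned, $u$ is therefore maximal among the admissible vectors below $v(\theta)$. By Lemma 2, exactly $\kappa(v(\theta))$ kept phases exceed $\theta$, and $n$ phases are kept in total.

The inequality $\kappa(v(\theta))\ge i$ says that for every $X$ with $\lambda(X)<i$, at least $i-\lambda(X)$ phases outside $X$ exceed $\theta$. By (6),
$$\kappa(v(\theta))\ge i\iff\overline\psi_i>\theta.$$
Thus the kept list is $\overline\psi$.

Take $\theta=\overline\psi_i$. By (1) and (5), fewer than $i$ phases of $Z^c$ exceed $\theta$. This proves $\phi_i(Z^c)\le\overline\psi_i$.

For optimality, let $u$ be the final vector of the scan. Choose each $Z^k$ diagonal and unitary, with its kept phases in the first $u_k$ positions. For the confluence of Lemma 3, $\mathbf G_0(Z)$ is diagonal with phase list $\overline\psi$. By Lemma 1, this list is approached by connecting symmetric matrices $T_k^\top Z^kT_k$ through $\mathbf G$.

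Entrywise conjugation of all the $Z^k$ conjugates $Z^c$ and negates all phases. This gives the statements about $\underline\psi$.

Finally, the matrices with phase list $\phi^k$ form an orbit of the connected group $GL_{n_k}(\mathbb C)$. The values of the continuous function $\phi_i(Z^c)$ therefore form an interval. ∎

## Appendix D

Let $C$ be sectorial, and split its ports into three groups of fixed sizes, possibly zero. Shorting the second group and opening the third leaves
$$\tilde C=C_{11}-C_{12}C_{22}^{-1}C_{21}.$$

**Lemma 4.** As $C$ ranges over the sectorial matrices with phase list $x$, the matrix $\tilde C$ ranges over exactly those sectorial matrices of its order whose phases interlace $x$.

*Proof.* Interlacing holds for principal submatrices and for Schur complements [3, Lemma 4.1 and Theorem 4.3], and it is transitive.

For the converse we use the Fan–Pall theorem [15]: a Hermitian matrix whose eigenvalues interlace a given list is the leading block of a Hermitian matrix with that list as its spectrum. Rotate so that $x$ lies in $(-\pi/2,\pi/2)$, and write the target as $T^*(\mathrm{Id}+jL)T$ with $L$ Hermitian. Extend $L$ to a Hermitian $L'$ with eigenvalues $\tan x_i$. Then
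$$C=\operatorname{diag}(T,\mathrm{Id})^*(\mathrm{Id}+jL')\operatorname{diag}(T,\mathrm{Id})$$
settles the case with no shorted ports. The case with no open ports follows by inversion, since then $\tilde C^{-1}=(C^{-1})_{11}$.

In general, first extend the target as though all removed ports were open. The leading block belonging to the first two groups has a phase list $w$ that interlaces $x$ and is interlaced by the target's phases. Apply the shorted case to reach $w$, and then the open case to reach $x$. ∎

Besides through, open, and shorted ports, three other elementary confluences are needed. Each uses one port of each subnetwork.

- A *cascade link* has $I^a=-I^b$ and no external port.
- A *series junction* has $I^a=I^b=I^c$.
- A *parallel junction* has $I^a+I^b=I^c$.

We call open and shorted ports *idle*.

**Lemma 5.** Every confluence of two subnetworks is equivalent to a direct sum of idle ports, through ports, cascade links, and junctions. Subnetwork $a$ has $n_a-\lambda_a$ idle ports, and $b$ has $n_b-\lambda_b$.

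*Proof.* We use the three-subspace theorem, which is the $D_4$ case of [14]. It states that a finite-dimensional space with three subspaces splits, compatibly with all three, into lines and planes, where each plane meets the subspaces in three distinct lines.

Apply it to $\mathbf G$ and the kernels of its projections onto the $a$, $b$, and external coordinates. Under each projection, the summands have independent images of dimension at most one. Use the nonzero images as coordinate axes, and complete the bases for $a$ and $b$ with open ports.

A line that is nonzero at one subnetwork only is a shorted port. If it is also nonzero externally, it is a through port. A line that is nonzero at both subnetworks is a cascade link or a series junction. Axiom (i) excludes a line that is nonzero only externally. A plane carries three pairwise independent functionals, so after scaling it is a parallel junction.

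Cut ranks add over direct sums. A port contributes $0$ to the cut rank of its subnetwork if it is idle, and $1$ otherwise. ∎

**Lemma 6.** The following degenerations hold, as do those with $a$ and $b$ exchanged. In (D1), the junction may be of either kind.

(D1) junction $\rightsquigarrow$ idle$_a$ $\oplus$ through$_b$.

(D2) cascade $\rightsquigarrow$ idle$_a$ $\oplus$ idle$_b$.

(D3) cascade $\oplus$ through$_a$ $\rightsquigarrow$ series $\oplus$ idle$_a$.

(D4) cascade $\oplus$ through$_a$ $\oplus$ through$_b$ $\rightsquigarrow$ series $\oplus$ parallel.

*Proof.* Write vectors as $(I^a;I^b;I^c)$, and let $e_1,e_2$ be the standard basis of $\mathbb R^2$. In each case we give vectors whose span is equivalent to the left side for $\epsilon\ne0$ and is the right side for $\epsilon=0$.

For (D1), take $(\epsilon;1;1)$ in the series case, and $(1;0;\epsilon)$, $(0;1;1)$ in the parallel case. For (D2), take $(\epsilon;1)$.

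For (D3), take $(e_1;\epsilon;0)$ and $(e_2;1;1)$. When $\epsilon\ne0$, the second vector can be replaced by $(e_2-e_1/\epsilon;0;1)$.

For (D4), take
$$g_1=(e_1;e_1;e_1),\qquad g_2=(e_2;0;e_2),\qquad g_3=(0;e_2;e_2+\epsilon e_1).$$
When $\epsilon\neq0$, replace $g_1$ by $\epsilon g_1+g_2-g_3=(\epsilon e_1+e_2;\ \epsilon e_1-e_2;\ 0)$. In each of the three blocks, the two nonzero components of the new basis are independent. This exhibits a cascade link and two through ports. ∎

*Proof of Theorem 5.1.* *Step 1: removing idle ports.* Equivalence preserves $\mathcal P(\mathbf G)$, so take $\mathbf G$ in the form of Lemma 5. Eliminating the idle ports replaces $Z^a$ and $Z^b$ by matrices of orders $\lambda_a$ and $\lambda_b$. By Lemma 4, these range over exactly the sectorial matrices whose phase lists $x$ and $y$ interlace $\phi^a$ and $\phi^b$. By (8), $\phi(Z^c)$ interlaces $x\cup y$.

The lists $z$ described by (9) form a projection of a compact set, and hence a closed set. This proves necessity.

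For sufficiency, we may now assume that $\mathbf G$ has no idle ports and that $z$ interlaces $\gamma=\phi^a\cup\phi^b$. Put $d=n_a+n_b-n$. If $d=0$, there are only through ports and $z=\gamma$ is attained. Assume $d\ge1$.

*Step 2: splitting into chains.* Label each entry of $\gamma$ by its subnetwork. Grouping the indices modulo $d$ splits the interlacing inequalities into $d$ chains
$$\gamma_i\ge z_i\ge\gamma_{i+d}\ge z_{i+d}\ge\cdots,\qquad i=1,\dots,d.$$
Each chain begins and ends with an entry of $\gamma$. Suppose $p_a$ chains carry only the label $a$, $p_b$ carry only $b$, and $q$ carry both. Then
$$p_a+p_b+q=d,\qquad p_a+q\le n_a,\qquad p_b+q\le n_b.\tag{12}$$

*Step 3: matching the connection to the chains.* We claim that $\mathbf G\rightsquigarrow\mathbf G_0$, where $\mathbf G_0$ has $p_a$ idle ports at $a$, $p_b$ idle ports at $b$, $q$ junctions, and otherwise only through ports.

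At any stage, let $o_a,o_b$ count the idle ports, $t_a,t_b$ the through ports, $h$ the junctions, and $s$ the cascade links. Then
$$n_a=o_a+t_a+h+s,\qquad n_b=o_b+t_b+h+s,\qquad n=t_a+t_b+h.$$
Initially $o_a=o_b=0$, and we maintain $o_a\le p_a$ and $o_b\le p_b$. If $o_b=p_b$, then (12) gives
$$t_a-s=n-n_b+p_b=n_a-p_a-q\ge0.$$
Likewise, $o_a=p_a$ implies $t_b\ge s$. So while $s>0$, one cascade link can be removed as follows.

- If $o_a<p_a$ and $o_b<p_b$, use (D2).
- If $o_a<p_a$ and $o_b=p_b$, use (D3). In the opposite case, use (D3) with $a$ and $b$ exchanged.
- If $o_a=p_a$ and $o_b=p_b$, use (D4).

When $s=0$ we have $h+o_a+o_b=d$, that is, $h=q+(p_a-o_a)+(p_b-o_b)$. Applying (D1) and its mirror image to the surplus junctions proves the claim.

By counting ports, $\mathbf G_0$ is a direct sum with one part for each chain. A part has as many ports at $a$ and at $b$ as its chain has labels of each kind. For a chain with one kind of label, it consists of one idle port and through ports. For a chain with both kinds, it consists of one junction and through ports.

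*Step 4: realizing each chain.* Choose $Z^a$ and $Z^b$ block diagonal along these parts, and give each part the entries of $\gamma$ in its chain. For a part with an idle port, Lemma 4 realizes the chain's entries of $z$ exactly.

Consider a part with a series junction. Write its two blocks as $T_a^*D_aT_a$ and $T_b^*D_bT_b$, with $D_a,D_b$ diagonal and unitary. Its Z-matrix is congruent to the compression of $\operatorname{diag}(D_a,D_b)$ to the hyperplane
$$\{(\xi,\eta):f^*\xi=g^*\eta\},$$
where $f^*$ and $g^*$ are the rows of $T_a^{-1}$ and $T_b^{-1}$ belonging to the joined ports. These rows are arbitrary nonzero vectors, so such hyperplanes are dense among all hyperplanes. By Lemma 4, some hyperplane gives the required phases. They are therefore approached.

For a part with a parallel junction, the inverse Z-matrix is obtained from the inverse blocks by the corresponding series connection. The same conclusion follows by negating phases.

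Thus $z\in\overline{\mathcal P}(\mathbf G_0)$, and Lemma 1 gives $z\in\overline{\mathcal P}(\mathbf G)$. ∎

## Appendix E

*Proof of Proposition 6.1.* Put
$$L_1=\operatorname{diag}(1,-1),\quad L_2=\operatorname{diag}(1,0),\quad L_3=\operatorname{diag}(0,-1),\quad L=\operatorname{diag}(L_1,L_2,L_3).$$
The subnetworks are congruent to $\mathrm{Id}+jL_k$, and $Z^c$ is the compression of $Z$ to the subspace where the three first-port currents agree. The tangents of its phases are thus the eigenvalues of the orthogonal compression of $L$ to $\ker W$, where
$$W=[\,p_1q_1^*\ \ \ p_2q_2^*\ \ \ p_3q_3^*\,].$$
Here $p_1=(1,0)^\top$, $p_2=(-1,1)^\top$, $p_3=(0,-1)^\top$, and the $q_k\in\mathbb C^2$ are arbitrary nonzero vectors.

An eigenvector for $t$ satisfies $Wx=0$ and $(t\,\mathrm{Id}-L)x=W^*y$ for some $y$. For $t\notin\{0,\pm1\}$, the multiplicity of $t$ is therefore the nullity of
$$W(t\,\mathrm{Id}-L)^{-1}W^*=\sum_{k=1}^3f_k(t)\,p_kp_k^*,\qquad f_k(t)=q_k^*(t\,\mathrm{Id}-L_k)^{-1}q_k.\tag{13}$$
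For $q_1=q_2=q_3=(1,1)^\top$, the determinant of (13) is
$$f_1f_2+f_1f_3+f_2f_3=\frac{12t^4-9t^2+1}{t^2(t^2-1)^2}.$$
Its zeros satisfy $t^2=(9\pm\sqrt{33})/24\in(0,1)$. This gives an attained list with the stated ordering.

Next suppose that the list with tangents $(\tfrac12,\tfrac12,-\tfrac12,-\tfrac12)$ lies in $\overline{\mathcal P}(\mathbf G)$. Normalize the approximating matrices $W$ to have orthonormal rows. By compactness, the list comes from a matrix $W$ of rank two whose three blocks have rank at most one. No block is zero, since the eigenvalues of its $L_k$ would then occur in the compression. So the blocks are again of the form $p_kq_k^*$, now with unspecified nonzero vectors, and (13) is the zero matrix at $t=\pm\frac12$.

Since the $p_k$ span $\mathbb C^2$, one of them, say $p_k$, is parallel to neither of the others. Take nonzero $\xi$ and $\eta$ orthogonal to the other two, respectively. Multiplying (13) by $\xi^*$ on the left and $\eta$ on the right gives $f_k(\pm\frac12)=0$. But $f_k$ is a nonzero rational function whose numerator has degree at most one, a contradiction.

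The complement of $\overline{\mathcal P}(\mathbf G)$ is open, so nearby lists with distinct entries are excluded too. ∎

*Proof of Theorem 6.1.* 1) For $0<\rho<1$, put
$$M=\begin{bmatrix}1&\rho\\\rho&1\end{bmatrix},\qquad\mathbf G_\rho=\{(x,Mx;\,x):x\in\mathbb R^2\},\qquad g=\frac{1+\rho}{1-\rho}.$$
This connects four one-ports, and $\lambda(X)=\min\{|X|,2\}$ for every $\rho$. Give the first two one-ports phase $0$ and the last two phase $\pi/2$. Then $Z^c=R+jMLM$, where $R=\operatorname{diag}(r_1,r_2)$ and $L=\operatorname{diag}(l_1,l_2)$ are arbitrary positive diagonal matrices.

The tangents $t_1\ge t_2>0$ of the phases are the eigenvalues of $R^{-1}MLM$. By the arithmetic–geometric mean inequality,
$$\frac{t_1+t_2}{\sqrt{t_1t_2}}=\frac{l_1/r_1+l_2/r_2+\rho^2(l_2/r_1+l_1/r_2)}{(1-\rho^2)\sqrt{l_1l_2/(r_1r_2)}}\ge\frac{2(1+\rho^2)}{1-\rho^2}=g+\frac1g.$$
Equality holds at $R=L=\mathrm{Id}$, and the left side is continuous and unbounded. Scaling $L$ scales both tangents. Hence the attainable pairs are exactly those with
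$$t_1\ge g^2t_2>0.\tag{14}$$
Taking the closure adds only lists containing a phase $0$ or $\pi/2$. Different values of $\rho$ therefore give different closures.

2) We reduce from Numerical Matching with Target Sums, which is strongly NP-complete [18, Problem SP17]. Its input consists of positive integers $x_i,y_i,B_i$ for $i\in[q]$. It asks whether there are permutations $\sigma,\tau$ with $x_{\sigma(i)}+y_{\tau(i)}=B_i$ for all $i$. We may assume that the integers are written in unary and that $\sum_i(x_i+y_i)=\sum_iB_i$.

Let $\mathbf G$ be the direct sum of the confluences $\mathbf G_{\rho_i}$ with $\rho_i=(2^{B_i}-1)/(2^{B_i}+1)$. Let $z$ have the $2q$ tangents $4^{x_i}$ and $4^{-y_i}$. These data have polynomial size.

By (14), membership of $z$ in $\mathcal P(\mathbf G)$, and also in its closure, is equivalent to the following condition: the numbers $x_i$ and $-y_i$ can be split into $q$ pairs so that the $i$th pair differs by at least $B_i$.

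The difference within a pair is at most the sum of the two absolute values, with equality only for opposite signs. Since $\sum_i(x_i+y_i)=\sum_iB_i$, such a splitting must pair each $x_i$ with some $-y_l$ and meet every bound with equality. It therefore exists exactly when the matching problem has a solution. ∎
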